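\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ut}{\underline{t}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}

\newtheorem{Prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{Theo}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]

\begin{document}
\title{\bf A short proof of the limit theorems for the wavelet spectral
estimator of a randomly sampled Gaussian process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Résumé:}\\
Nous démontrons directement le théorème limite central et le développement de
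l'erreur quadratique intégrée pour l'estimateur spectral de Bardet, Bertrand
et Billat. L'énoncé original demande plusieurs corrections, dont nous
établissons la nécessité.

\medskip
\noindent{\bf Abstract:}\\
We give a short, self-contained proof of the central limit theorem (CLT) and
of the expansion of the mean integrated squared error (MISE) for the spectral
estimator of Bardet, Bertrand and Billat. The estimator is the squared norm of
a conditionally Gaussian vector, and both results follow from one $L^2$
comparison with its continuous-time version. The original statement is false
as printed. We correct it and show that each correction is needed.

\section{Introduction}

Consider a real centred Gaussian process with stationary increments, written
in harmonizable form as
\begin{equation}\label{X}
X(t)=\int_\R (e^{itx}-1)\,f^{1/2}(x)\,dW(x),
\qquad\text{where}\quad \E\Big|\int u\,dW\Big|^2=\int|u|^2 .
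\end{equation}
One path is recorded at random times in $[0,T]$, with mean spacing $\delta$.
Bardet, Bertrand and Billat \cite{BBB} estimate $f(\xi)$ by averaging squared
wavelet coefficients, with a window of length about $T^\alpha$,
$1/3<\alpha<1$. Their main result, Theorem~4.1, states a CLT at the rate
$T^{(1-\alpha)/2}$ and an expansion of the MISE. They refer to a companion
preprint for the proofs. The closest published proof is that of Bardet and
Bertrand \cite{BB}.

Brownian motion already shows that the printed statement cannot be proved as
it stands: for $\alpha$ near $1$ the estimator is not consistent. Our
Theorem~\ref{main} is their theorem with the following changes, each of which
is forced by an example in Section~\ref{ex}.
\begin{enumerate}
\item The cosine estimator (13) of \cite{BBB} is doubled, and the constant
$4\pi$ in the variance becomes $2\pi$.
\item The CLT is not asserted at all of the finitely many singular points of
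$f$. It fails at a jump.
\item A boundary condition is added. It is necessary and sufficient for the
CLT, and automatic for $\alpha\le 15/26$. It disappears for every $\alpha$
after a one-term correction of the coefficients.
\item A condition on $\delta$ is added when the regularity index $H$ exceeds
$5$.
\item The lower-order terms of the MISE are replaced by correct ones.
\end{enumerate}

The proof starts from the identity
$|d+e|^2-|d|^2=2\langle d,e\rangle+|e|^2$, where $d$ is the vector of exact
coefficients and $e$ is the sampling error. One bound on the largest
eigenvalue of the covariance of $d$ gives the CLT for $|d|^2$, and also
controls the fluctuations of $\langle d,e\rangle$. Because the wavelet is
band-limited, sums over shifts are controlled by Parseval's formula. Thus we
never estimate the decay of the covariances of the coefficients of $X$, or the
sampling error of an individual coefficient.

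Section 2 fixes the setting, Section 3 treats a continuous path, and Section 4
treats a sampled path. The examples in Section 5 are not used in the proof.

\section{Hypotheses and notation}

We write $\wh u(x)=\int u(t)e^{ixt}dt$, and $\|Z\|_q$ for the $L^q$ norm of a
random variable. Limits are taken as $n\to\infty$, and the index $n$ is
omitted.

\begin{description}
\item[(F)] {\em The function $f\ge0$ is even and
$\int(1\wedge x^2)f(x)dx<\infty$. On $(0,\infty)$ it is càdlàg, and it is
$\mathcal C^1$ outside a finite set $\mathcal K$. For some $H>0$,
$f(x)=O(x^{-1-2H})$ as $x\to\infty$.}

\item[(S)] {\em The sampling times are $t_j=\delta(L_0+\dots+L_{j-1})$, with
$t_0=0$. The $L_j$ are positive, i.i.d., independent of $X$, with $\E L_j=1$
and $\|L_j\|_s<\infty$ for some $s\in[2+2H,\infty]$. The horizon is
$T=n\delta$, and
\[
T\to\infty,\qquad T\delta^\gamma\to0,\qquad\text{where }
\gamma=\frac{(1+H)(s-1)}{s+H}\quad(\gamma=1+H\text{ if }s=\infty).
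\]}

\item[(W)] {\em The function $\psi\ne0$ is real and continuous,
$|\psi(t)|\le C(1+|t|)^{-4}$, and $\wh\psi$ vanishes outside
$[-\Lambda,\Lambda]$.}

\item[(B)] {\em For a fixed $\rho\in(3/4,1)$, put $\tau=T-2T^\rho$. The shifts
are $b_k=T^\rho+(k-1)h$, $1\le k\le N$, with $h=\tau/(N-1)\to0$.}
\end{description}
Since $\gamma\le1+H$ and $2\gamma\le s-1$, (S) gives
\begin{equation}\label{mesh}
T\delta^{1+H}\to0,\qquad\text{and}\qquad T^2\delta^{s-1}\to0\ \text{ if }s<\infty .
\end{equation}

Fix $\alpha\in(1/3,1)$ and a band $I=[\omega_0,\omega_1]\subset(0,\infty)$.
All estimates are for large $n$, with constants uniform in $\xi\in I$. Put
\[
\lambda=\tau^\alpha,\qquad \eps=\sqrt{\lambda/\tau}=\tau^{(\alpha-1)/2},\qquad
\kappa=\frac{\|\wh\psi\|_{L^4}^4}{\|\wh\psi\|_{L^2}^4},\qquad
\sigma^2(\xi)=2\pi\kappa\,\frac{f(\xi)^2}{\xi}.
\]
The analysing wavelet at frequency $\xi$ and its tail integral are
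\[
g(t)=\frac{\sqrt{\xi/\lambda}}{\|\wh\psi\|_{L^2}}\;\chi(\xi t)\,
\psi\Big(\frac{\xi t}{\lambda}\Big),\qquad G(t)=\int_t^\infty g(u)\,du .
\]
Here either $\chi(u)=e^{iu}$, and we set $m=1$, or $\chi(u)=\sqrt2\cos u$, and
we set $m=2$. Let $\ut$ be the last sampling time not exceeding $t$. The exact
and the empirical coefficients are
\[
d(b)=\int_\R g(t-b)X(t)\,dt,\qquad \wt d(b)=\int_0^T g(t-b)X(\ut)\,dt .
\]
We identify a function of $b$ with the vector of its values at
$b_1,\dots,b_N$, and regard $\mathbb C^N$ as a real Euclidean space with
$\langle u,v\rangle=N^{-1}\re\sum_k u(b_k)\overline{v(b_k)}$ and norm
$|\cdot|_N$. The two estimators are
\[
\wh f(\xi)=|d|_N^2,\qquad \wt f(\xi)=|\wt d|_N^2 .
\]

\begin{rem} This setting contains that of Theorem 4.1 of \cite{BBB}.
\begin{itemize}
\item Their moment condition implies $s\ge2+2H$, and their first rate
condition is $T\delta^\gamma\to0$. We do not use their second rate condition,
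their bounds on $f'$, or the vanishing moments of $\psi$.
\item For $m=1$, $\wt f$ is the discretized complex estimator described in
their text. For $m=2$ it is twice their formula (13), with the sum running
over the sampling intervals.
\item They take the gaps i.i.d.\ and $t_n$ deterministic. Read literally, this
forces $L_j\equiv1$, which (S) allows. For random gaps one may stop at the
fixed time $n\delta$, as in (S), or at $t_n$, as in Corollary~\ref{random}.
\end{itemize}
\end{rem}

We use three elementary facts. First, $\wh g$ is supported in
$\{||x|-\xi|\le\Lambda\xi/\lambda\}$, hence in
$A=\{\omega_0/2\le|x|\le2\omega_1\}$, and by scaling
\begin{equation}\label{g}
\int|\wh g|^2=1,\qquad \int|\wh g|^4=\frac{\kappa\lambda}{m\xi},\qquad
|\wh g|^2\le C\lambda,\qquad |g(t)|\le \frac{C\lambda^{-1/2}}{(1+|t|/\lambda)^4}.
\end{equation}
Also $\wh G(y)=\wh g(y)/(iy)$, so $\|G\|_{L^2}\le C$. Second, define $b_k$ for
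all $k\in\Z$ by the formula in (B). If $u,v\in L^2$ are continuous with
spectrum in $A$, Parseval's formula for Fourier series on $[-\pi/h,\pi/h]$
gives
\begin{equation}\label{P}
h\sum_{k\in\Z}u(b_k)\overline{v(b_k)}=\int_\R u\bar v,
\qquad\text{and hence}\qquad |u|_N^2\le\tau^{-1}\|u\|_{L^2}^2 .
\end{equation}
This also applies to translates and reflections of $u$ and $v$. Third,
comparison with an integral gives, for $q>1$, $D\ge0$ and $t\in\R$,
\begin{equation}\label{sum}
h\sum_{k:\,|t-b_k|\ge D}(1+|t-b_k|/\lambda)^{-q}\le C\lambda(1+D/\lambda)^{1-q}.
\end{equation}

\section{Wavelet analysis of a continuous path}

Since $\|X(t)\|_2\le C(1+|t|)$, the integral defining $d(b)$ converges
absolutely in mean square and commutes with the isometry in \eqref{X}. As
$\wh g(0)=0$,
\begin{equation}\label{d}
d(b)=\int \wh g(x)e^{ibx}f^{1/2}(x)\,dW(x),\qquad
r(t):=\E\, d(b+t)\overline{d(b)}=\int|\wh g(x)|^2f(x)e^{itx}dx .
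\end{equation}
Since $f$ and $|\wh\psi|$ are even, the bias of $\wh f(\xi)$ is
\[
\beta(\xi)=r(0)-f(\xi)=\|\wh\psi\|_{L^2}^{-2}\int|\wh\psi(u)|^2
\big(f(\xi+\xi u/\lambda)-f(\xi)\big)du .
\]
Thus $|\beta(\xi)|\le w(\xi):=\sup\{|f(x)-f(\xi)|:|x-\xi|\le\Lambda\xi/\lambda\}$.
The function $w$ is uniformly bounded on $I$. It tends to $0$ at continuity
points of $f$, and it is $O(1/\lambda)$ on compact sets disjoint from
$\mathcal K$. Note that $1/\lambda=o(\eps)$, because $\alpha>1/3$.

\begin{Theo}\label{cont}
Assume {\rm(F), (W), (B)} and $T\to\infty$. Let $\Sigma$ be the covariance
operator of the vector $d$.
\begin{description}
\item[i)] $\|\Sigma\|\le C\eps^2$.
\item[ii)] $\Var\wh f(\xi)=\eps^2\big(\sigma^2(\xi)+O(w(\xi)+\eps^2)\big)$.
\item[iii)] If $f$ is continuous at $\xi$, then
$\eps^{-1}(\wh f(\xi)-\E\wh f(\xi))$ converges in law to
$\mathcal N(0,\sigma^2(\xi))$.
\end{description}
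\end{Theo}

\begin{proof}
i) For $u\in\mathbb C^N$, \eqref{d} and \eqref{g} give
\[
\E\langle d,u\rangle^2\le C\lambda\int_{-\pi/h}^{\pi/h}
\Big|\frac1N\sum_{k=1}^N\bar u_ke^{ib_kx}\Big|^2dx
=\frac{2\pi C\lambda}{Nh}\,|u|_N^2 ,\qquad\text{and } Nh=\tau+h.
\]

ii) If $m=2$, then $d$ is real. If $m=1$, then $\E\,d(b)d(b')=0$, because
$\wh g(x)\wh g(-x)=0$. In both cases the Gaussian fourth-moment formula yields
\begin{equation}\label{var}
\Var\wh f(\xi)=\frac m{\tau+h}\;h\sum_{k\in\Z}\Big(1-\frac{|k|}N\Big)_+|r(kh)|^2 .
\end{equation}
Put $r_0(t)=\int|\wh g(x)|^2e^{itx}dx=2\pi\int g(u)\overline{g(u+t)}du$. By
Plancherel and \eqref{g},
\[
\|r_0\|_{L^2}^2=\frac{2\pi\kappa\lambda}{m\xi},\qquad
\|r-f(\xi)r_0\|_{L^2}\le w(\xi)\|r_0\|_{L^2},\qquad
|r_0(t)|\le C(1+|t|/\lambda)^{-4}.
\]
By \eqref{P}, replacing $r$ with $f(\xi)r_0$ changes \eqref{var} by
$O(w(\xi)\eps^2)$. By \eqref{sum}, then replacing the weights with $1$ changes
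it by $O(\eps^4)$. What remains is
$mf(\xi)^2\|r_0\|_{L^2}^2/(\tau+h)=\eps^2\sigma^2(\xi)\tau/(\tau+h)$.

iii) Diagonalizing $\Sigma$ gives
$\wh f(\xi)-\E\wh f(\xi)=\sum_j\mu_j(\zeta_j^2-1)$, where the $\mu_j$ are the
eigenvalues and the $\zeta_j$ are independent standard normal variables. By i)
and ii), $\sum\mu_j^3\le\|\Sigma\|\sum\mu_j^2=O(\eps^4)=o(\eps^3)$, which is
Lyapunov's condition. If $\sigma(\xi)=0$, ii) alone suffices.
\end{proof}

\section{Estimation from a path observed at random times}

\subsection{Earlier methods}

\subsubsection*{Periodograms}
Lii and Masry \cite{LM} treat stationary processes sampled along a point
process with known second-order structure. The estimator $\wt f$ needs no such
knowledge, since it analyses the step function $X(\ut)$. Adrian and Yao
\cite{AY} describe the effect of this interpolation on a spectrum as a
low-pass filter plus noise. The last observation of an integrated process is
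known to contaminate its Fourier transform, and Phillips \cite{Ph} removes the
corresponding term. Our boundary correction is the same device.

\subsubsection*{Wavelet variances}
Bardet and Bertrand \cite{BB} first prove a CLT for the discretized
coefficients at a fixed scale, and then localize in frequency. Their
Proposition~2 allows dependent gaps, fewer moments and shorter windows than
\cite{BBB}, and we do not pursue these extensions. It requires
$f\in\mathcal C^2$, bounds on $f'$ and $\lambda^2=o(T)$, and its rate
condition involves $H\wedge1$ instead of $H$. It therefore does not cover the
range of parameters in \cite{BBB}.

The eigenvalue argument of Section 3 is classical. Moulines, Roueff and Taqqu
\cite{MRT} use it for wavelet variances. Below we borrow two other familiar
ideas: the negative correlation of rough fractional Brownian increments, as
used for power variations (see e.g.\ \cite{No}), and Gordin's decomposition of
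a sum into a martingale and a telescoping term \cite{Go}. We also use
Burkholder's inequality \cite{Bu}: martingale differences $Y_j$ satisfy
$\|\sum Y_j\|_4^2\le C\|\sum|Y_j|^2\|_2$.

\subsection{Comparison with the continuous path and limit theorems}

Assume (F), (S), (W) and (B), and write $\E'$ for expectation given the
sampling times. Prolonging the step function by the constant $X(T)$ after time
$T$ gives the corrected coefficients and estimator
\[
d^\circ(b)=\wt d(b)+X(T)G(T-b),\qquad f^\circ(\xi)=|d^\circ|_N^2 .
\]
The error $e=d^\circ-d$ equals $e^0-e^+-e^-$, where
\begin{gather*}
e^0(b)=\int_0^Tg(t-b)\big(X(\ut)-X(t)\big)dt,\\
e^+(b)=\int_T^\infty g(t-b)\big(X(t)-X(T)\big)dt,\qquad
e^-(b)=\int_{-\infty}^0g(t-b)X(t)\,dt .
\end{gather*}
We shall show that $|e|_N^2$ and $\langle d,e\rangle$ are both $O(\eta)$ in
$L^2$, where
\[
\eta=\delta^{p-1}+T^{-1/2}+\eps^2,\qquad p=2+(H\wedge1).
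\]

Replacing each gap by $\Delta_j=(\delta L_j)\wedge T$ does not change the
sampling times in $[0,T)$, so we do this. Put
\[
\nu=\min\{j:t_j\ge T\},\qquad D_j=(t_{j+1}\wedge T)-t_j,\qquad
S=\sum_{j<\nu}(\Delta_j^p+\delta^p),\qquad x_0=\omega_0/4 .
\]

\subsubsection*{Size of the error}

\begin{lem}\label{S}
$\|S\|_2\le C\tau\eta$.
\end{lem}

\begin{proof}
Choose $c>0$ with $\mathbb P(L_0\ge c)\ge1/2$. Then $\nu$ is at most the
number of trials needed to see $\lceil n/c\rceil$ of the events
$\{L_j\ge c\}$, so $\|\nu\|_2\le Cn$. The event $\{j<\nu\}$ depends only on
$\Delta_0,\dots,\Delta_{j-1}$, so the variables
$\mathbf 1_{j<\nu}(\Delta_j^p-\E\Delta_j^p)$ are orthogonal. Since $p\le s$,
\[
\|S\|_2\le Cn\delta^p+C(n\,\E\Delta_0^{2p})^{1/2}.
\]
If $s<\infty$, then $2p\le s+2$ gives
$\Delta_0^{2p}\le\Delta_0+T^2\Delta_0^s$, so $\E\Delta_0^{2p}\le C\delta$ by
\eqref{mesh}. This bound is obvious if $s=\infty$. Hence
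$\|S\|_2\le C(T\delta^{p-1}+\sqrt T)$.
\end{proof}

\begin{lem}\label{in}
$\big\|\E'|e^0|_N^2\big\|_2\le C\eta$.
\end{lem}

\begin{proof}
The Fourier transform of $e^0$ is
$\wh g(-y)\int_0^Te^{iyt}(X(\ut)-X(t))dt$. By \eqref{P} and \eqref{X},
\begin{equation}\label{V}
\E'|e^0|_N^2\le\frac1{2\pi\tau}\int|\wh g(-y)|^2V(y)\,dy,\qquad
V(y)=\int|\Phi(x)|^2f(x)\,dx,
\end{equation}
where $\Phi(x)=\int_0^Te^{iyt}(e^{ix\ut}-e^{ixt})dt$. By Minkowski's
inequality and Lemma~\ref{S}, it suffices to prove
$\|V(y)\|_2\le C(\|S\|_2+1)$ uniformly in $y\in A$.

\smallskip
{\em Frequencies $|x|\ge x_0$.} Here $f(x)\le C|x|^{1-p}$. Up to a constant,
$|x|^{1-p}$ is the spectral density of the fractional Brownian motion with
variance $|t|^{a}$, where $a=p-2\in(0,1]$. Let $\Gamma$ be the covariance
matrix of its increments over a partition of $[0,T]$ into intervals
$[u_j,v_j]$. The off-diagonal entries are nonpositive, by concavity of $t^a$.
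The row sums equal $\frac12(v_j^a-u_j^a+(T-u_j)^a-(T-v_j)^a)\ge0$. Hence
$\sum_k|\Gamma_{jk}|\le2\Gamma_{jj}$, and $2|c_jc_k|\le|c_j|^2+|c_k|^2$ gives,
for complex $c_j$,
\[
\int\Big|\sum_jc_j(e^{ixu_j}-e^{ixv_j})\Big|^2|x|^{1-p}dx
\le C\sum_j|c_j|^2(v_j-u_j)^{p-2}.
\]
Some $c_j$ may vanish, so the intervals need not cover $[0,T]$. Now
\[
\Phi(x)=\int_0^1\sum_{j<\nu}D_je^{iy(t_j+uD_j)}
\big(e^{ixt_j}-e^{ix(t_j+uD_j)}\big)du .
\]
Jensen's inequality in $u$ gives
$\int_{|x|\ge x_0}|\Phi|^2f\le C\sum_{j<\nu}D_j^p\le CS$.

\smallskip
{\em Frequencies $|x|<x_0$.} Put $z=x+y$, so that $x_0\le|z|\le3\omega_1$.
Then
\[
\Phi(x)=\sum_{j<\nu}e^{izt_j}\phi(D_j),\qquad
\phi(D)=\int_0^De^{iyu}(1-e^{ixu})du .
\]
We have $|\phi(D)|\le|x|D^2$, and integration by parts gives
$|\phi(D)|\le2|x|D/|y|$. In particular $|\phi(D)|\le C|x|D^{p/2}$. Since
$\E(e^{iz\Delta_0}-1)=iz\delta+O(\delta^2)$, the number
$c=\E\phi(\Delta_0)/\E(e^{iz\Delta_0}-1)$ is $O(|x|\delta)$. By the choice of
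$c$, the variables
\[
Y_j=\mathbf 1_{j<\nu}\,e^{izt_j}\big(\phi(\Delta_j)-c(e^{iz\Delta_j}-1)\big)
\]
are martingale differences. They satisfy $\sum|Y_j|^2\le Cx^2S$, because
$\delta^2(\Delta_j\wedge1)^2\le\delta^p+\Delta_j^p$. Only the last $D_j$ can
differ from $\Delta_j$, so telescoping gives
\[
\Phi(x)=\sum_jY_j+c(e^{izt_\nu}-1)+O(|x|\sqrt S).
\]
Burkholder's inequality yields $\|\Phi(x)\|_4^2\le Cx^2(\|S\|_2+1)$. We
conclude by Minkowski's inequality, since $x^2f(x)$ is integrable near $0$.
\end{proof}

\begin{lem}\label{out}
$\E|e^\pm|_N^2\le C\eps^2$.
\end{lem}

\begin{proof}
Put $\Psi_c(x)=\int_0^\infty g(c+u)e^{ixu}du$, so that $\Psi_c(0)=G(c)$. With
$c=T-b$,
\[
\E|e^+(b)|^2=\int|\Psi_c(x)-\Psi_c(0)|^2f(x)\,dx .
\]
On $|x|\ge x_0$ the function $f$ is bounded and integrable. By Plancherel,
this region contributes at most $C\int_c^\infty|g|^2+C|G(c)|^2$. The average
over the shifts is $O(\lambda/\tau)$, by \eqref{g}, \eqref{sum} and \eqref{P}.

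For $|x|<x_0$, Fourier inversion and the Riemann--Lebesgue lemma give
\[
\Psi_c(x)=\frac1{2\pi i}\int_A\frac{\wh g(y)e^{-iyc}}{y-x}dy,
\qquad\text{so}\qquad
\Psi_c(x)-\Psi_c(0)=\frac x{2\pi i}\int_A\frac{\wh g(y)e^{-iyc}}{y(y-x)}dy .
\]
As a function of $c$, the last expression has spectrum in $A$ and $L^2$ norm
$O(|x|)$. By \eqref{P} its mean square over the shifts is $O(x^2/\tau)$, so
this region contributes $O(1/\tau)$. Reversing time gives the bound for $e^-$.
\end{proof}

\subsubsection*{Mean of the cross term}

\begin{lem}\label{cross}
$|\E'\langle d,e\rangle|\le C(\eps^2+S/\tau)$.
\end{lem}

\begin{proof}
The function $R(t)=\int\wh g(x)f(x)e^{-itx}dx$ has spectrum in $A$ and bounded
$L^2$ norm, and $\E X(t)\overline{d(b)}=\overline{R(t-b)}-\overline{R(-b)}$.
Hence
\[
\E'd^\circ(b)\overline{d(b)}=\int_0^Tg(t-b)\overline{R(\ut-b)}\,dt
+G(T-b)\overline{R(T-b)}-G(-b)\overline{R(-b)} .
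\]
By Cauchy--Schwarz and \eqref{P}, the last two terms have average $O(1/\tau)$
over the shifts. For the first term, \eqref{P} gives
$h\sum_{k\in\Z}g(t-b_k)\overline{R(\ut-b_k)}=r(\ut-t)$.

Now restrict this sum to $1\le k\le N$, and let $\ell(t)$ be the distance from
$t$ to $\{b_1,b_N\}$. If $t\in[b_1,b_N]$, the omitted shifts are at distance
at least $\ell(t)$ from $t$. Otherwise the retained ones are. By
Cauchy--Schwarz and \eqref{g}--\eqref{sum},
\[
h\sum_{k=1}^Ng(t-b_k)\overline{R(\ut-b_k)}
=\mathbf 1_{[b_1,b_N]}(t)\,r(\ut-t)+O\big((1+\ell(t)/\lambda)^{-7/2}\big).
\]
Integrating and dividing by $Nh=\tau+h$, we obtain
\[
\E'\langle d^\circ,d\rangle=\frac1\tau\int_{b_1}^{b_N}\re r(\ut-t)\,dt+O(\eps^2).
\]
Finally $r(0)=\E|d|_N^2$, and $|\re r(u)-r(0)|\le C(u^2\wedge1)$ by \eqref{d}.
The lemma follows from $\int_0^{D_j}(u^2\wedge1)du\le D_j^p$.
\end{proof}

\subsubsection*{The limit theorems}

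The effect of the endpoint is measured by the deterministic quantity
\[
B(\xi)=\E X(T)^2\cdot\frac1N\sum_{k=1}^N|G(T-b_k)|^2 .
\]
Write $X(T)=\|X(T)\|_2\,\zeta$, with $\zeta$ standard normal.

\begin{Prop}\label{comp}
Uniformly in $\xi\in I$,
\[
\|f^\circ(\xi)-\wh f(\xi)\|_2\le C\eta,\qquad
\|\wt f(\xi)-\wh f(\xi)-B(\xi)\zeta^2\|_2\le C\big(\eta+\sqrt{B(\xi)\eta}\,\big).
\]
\end{Prop}

\begin{proof}
Let $U=\eps^2+S/\tau+\E'|e|_N^2$. Lemmas \ref{S}--\ref{out} give
$\|U\|_2\le C\eta$. Given the times, $(d,e,X(T))$ is centred Gaussian. In real
orthonormal coordinates that diagonalize $\Sigma$,
\[
\Var'\langle d,e\rangle=\sum_i\mu_i\,\E'e_i^2+\sum_{i,j}\E'(d_ie_j)\,\E'(d_je_i)
\le2\|\Sigma\|\,\E'|e|_N^2\le CU^2,
\]
because $\sum_i(\E'd_ie_j)^2\le\|\Sigma\|\,\E'e_j^2$ by Bessel's inequality.
Also $\E'|e|_N^4\le3U^2$, and $|\E'\langle d,e\rangle|\le CU$ by
Lemma~\ref{cross}. Since $f^\circ-\wh f=2\langle d,e\rangle+|e|_N^2$, we get
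$\E'(f^\circ-\wh f)^2\le CU^2$. This proves the first bound.

With $u(b)=G(T-b)$, we have
$\wt f-f^\circ-B\zeta^2=-2X(T)\langle d+e,u\rangle$. The conditional second
moment of this product of Gaussian variables is at most
$C\,\E X(T)^2\,|u|_N^2\,(\|\Sigma\|+\E'|e|_N^2)\le CBU$. This proves the
second bound.
\end{proof}

\begin{Theo}\label{main}
Assume {\rm(F), (S), (W), (B)}, and let $\alpha\in(1/3,1)$. If $H>5$, assume
also that $\delta^2=o(\eps)$. Then $\eta=o(\eps)$, and the following hold.
\begin{description}
\item[i)] Let $\xi\in(0,\infty)\setminus\mathcal K$, or more generally let
$\xi>0$ be a continuity point of $f$ with $\beta(\xi)=o(\eps)$. Then
\[
\tau^{(1-\alpha)/2}\big(\wt f(\xi)-f(\xi)\big)
\xrightarrow[n\to\infty]{\mathcal D}
\mathcal N\Big(0,\;2\pi\,\frac{f(\xi)^2}{\xi}\,
\frac{\|\wh\psi\|_{L^4}^4}{\|\wh\psi\|_{L^2}^4}\Big)
\]
if and only if $B(\xi)=o(\eps)$.

\item[ii)] On every band $I=[\omega_0,\omega_1]$ with
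$\|B\|_{L^2(I)}=o(\eps)$,
\[
\E\int_I|\wt f-f|^2=\frac{2\pi\kappa}{\tau^{1-\alpha}}\int_I\frac{f(\xi)^2}{\xi}d\xi
+(1+o(1))\int_I\beta^2+o(\tau^{\alpha-1}).
\]
If $I\cap\mathcal K=\emptyset$, the last two terms together are
$O(\tau^{-2\alpha}+\eps\eta+\eps\|B\|_{L^2(I)})=o(\tau^{\alpha-1})$.

\item[iii)] Both conditions on $B$ hold if $3+13\alpha\le14\rho$, and thus for
every $\rho$ if $\alpha\le15/26$. For all $\alpha$ and $\rho$, the corrected
estimator $f^\circ$ satisfies {\rm i)} and {\rm ii)} with $B$ replaced by $0$.
\end{description}
\end{Theo}

\begin{proof}
Clearly $T^{-1/2}+\eps^2=o(\eps)$. If $H\le5$, \eqref{mesh} gives
$\delta^{p-1}=o(T^{-(p-1)/(1+H)})=o(T^{-1/3})=o(\eps)$. If $H>5$,
$\delta^{p-1}=o(\eps)$ is assumed. So $\eta=o(\eps)$.

i) If $B(\xi)=o(\eps)$, combine Theorem~\ref{cont} and
Proposition~\ref{comp}. Conversely, suppose that
$B(\xi)/\eps\to c\in(0,\infty]$ along a subsequence. If $c<\infty$, the
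normalized error is bounded in $L^2$ and its mean tends to $c$, so it has no
centred limit law. If $c=\infty$, then
$(\wt f(\xi)-f(\xi))/B(\xi)-\zeta^2\to0$ in $L^2$, so the normalized error is
not tight.

ii) By Theorem~\ref{cont}, the MISE of $\wh f$ is
$\eps^2\int_I\sigma^2+\int_I\beta^2+O(\eps^2\int_Iw+\eps^4)$. Here
$\int_Iw\to0$ by dominated convergence, and $|\beta|\le w\le C/\lambda$ if
$I\cap\mathcal K=\emptyset$. By Proposition~\ref{comp} and the triangle
inequality, the square roots of the MISE of $\wt f$ and of $\wh f$ differ by
$O(\eta+\|B\|_{L^2(I)})=o(\eps)$. Squaring gives both assertions.

iii) We have $G=g*\theta$, where $\theta$ is a fixed Schwartz function with
$\wh\theta(y)=1/(iy)$ on $A$. Hence $G$ obeys the pointwise bound for $g$ in
\eqref{g}. Dominated convergence in \eqref{X} gives $\E X(T)^2=o(T^2)$. By
\eqref{sum},
\[
\sup_IB\le C\tau^{-1}\E X(T)^2\,(1+T^\rho/\lambda)^{-7}=o(T^{1-7(\rho-\alpha)}),
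\]
which is $o(\eps)$ if $3+13\alpha\le14\rho$. For $f^\circ$, use the first
bound of Proposition~\ref{comp} in i) and ii).
\end{proof}

\begin{cor}\label{random}
Take instead the random horizon $T=t_n$, with the rate conditions imposed on
$n\delta$ and with $n\delta/N\to0$. If the conditions on $B$ hold in
probability, then the CLT holds, and {\rm ii)} holds for $\E'$ with remainders
in probability. Part {\rm iii)} is unchanged.
\end{cor}

\begin{proof}
Almost surely $T\sim n\delta$, so Theorem~\ref{cont} and all the conditional
estimates apply given the times. Only Lemmas \ref{S} and \ref{in} average over
the times. Work on the event $n\delta/2\le T\le2n\delta$, where the gaps may
be truncated at $2n\delta$. The bounds on $\|S\|_2$ and $\|V(y)\|_2$ hold with
$\nu=n$ and $D_j=\Delta_j$. In \eqref{V}, bound $|\wh g(-y)|^2$ by the
deterministic function
$C(n\delta)^\alpha\mathbf 1\{||y|-\xi|\le C(n\delta)^{-\alpha}\}$, whose
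integral is bounded. Thus $U/\eta$ is bounded in $L^2$ on this event,
uniformly in $\xi$. The conditional bounds in the proof of
Proposition~\ref{comp} now give the result.
\end{proof}

\section{Examples}\label{ex}

Take $L_j\equiv1$, $s=\infty$, and $\wh\psi$ real, even, smooth, compactly
supported and zero near the origin. The examples below satisfy all the
hypotheses printed in \cite{BBB}.

\subsection*{Constants and jumps}
For $\alpha=1/2$ and $H\le5$, Theorem~\ref{main} applies with no extra
condition. So formula (13) of \cite{BBB} converges to $f(\xi)/2$, and after
doubling its variance constant is $2\pi$. At a jump of $f$, the evenness of
$|\wh\psi|$ gives $\beta(\xi)\to\frac12(f(\xi-)-f(\xi))\ne0$, so $\wt f(\xi)$
is inconsistent there. On a band disjoint from $\mathcal K$, evenness gives
$\int_I\beta^2=o(\tau^{-2\alpha})$. The printed bias term
$\tau^{-2\alpha}\int_I\xi^2f'(\xi)^2d\xi$ therefore does not arise.

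\subsection*{Brownian motion and the boundary}
Let $f(x)=1/(2\pi x^2)$, $\delta=1/T$ and $\alpha>\rho$. Then $\E X(T)^2=T$
and $T^\rho\ll\lambda\ll T$. The function $|G|^2$ is even and has total
variation $O(1)$. A Riemann sum and the pointwise bound on $G$ give
\[
B(\xi)=\int_{T^\rho}^{T-T^\rho}|G|^2+o(1)=\tfrac12\|G\|_{L^2}^2+o(1)
\longrightarrow\frac1{4\pi\xi^2}=\frac{f(\xi)}2 .
\]
By Proposition~\ref{comp}, $\wt f(\xi)$ converges in law to
$f(\xi)(1+\zeta^2/2)$, so it is inconsistent.

\subsection*{A band-limited process}
Let $f$ be smooth, compactly supported and equal to $1$ near $I$, so that
every $H$ is admissible. Let $\alpha<\rho$. Extending the grid and the
integral defining $\wt d$ to all of $\R$ changes $\wt f(\xi)$ by $O(T^{-q})$
in $L^2$, for every $q$. Expand the $\delta$-periodic function
$t\mapsto e^{ix(\ut-t)}$ in a Fourier series. For $x$ in the support of $f$,
only the constant term $(1-e^{-ix\delta})/(ix\delta)$ contributes to the
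extended coefficients. These are therefore distributed as the exact
coefficients for the density
\[
f(x)\,\frac{\sin^2(x\delta/2)}{(x\delta/2)^2}
=f(x)\Big(1-\frac{x^2\delta^2}{12}+O(\delta^4)\Big).
\]
When $\delta$ is of the order of a negative power of $T$, \eqref{d},
\eqref{var} and \eqref{P} now give
\[
\E\wt f(\xi)-1\sim-\xi^2\delta^2/12,\qquad
\Var\wt f(\xi)=\Var\wh f(\xi)+O(\eps^2\delta^2).
\]

Given $H>5$, choose $\alpha\in(1/3,1/2)$ with $(1-\alpha)(1+H)>4$, and take
$\delta^2\sim\eps$. Then (S) holds. The normalized error is bounded in $L^2$
and its mean tends to $-\xi^2/12$, so the CLT fails. Thus the threshold $5$ in
Theorem~\ref{main} cannot be raised.

Finally take $\delta=1/T$, which is admissible for every $H$. Here $r=r_0$,
and $|r_0(t)|\ge\frac12|\cos\xi t|$ for $|t|\le c\lambda$, with $c>0$ small.
The weights in \eqref{var} therefore lower the variance by at least
$c'\eps^4$, with $c'>0$. Hence, for large $n$,
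\[
\E\int_I|\wt f-f|^2\le\eps^2\int_I\sigma^2-c''\tau^{2\alpha-2},\qquad c''>0 .
\]
Since $f'=0$ on $I$, the remainder $O(\tau^{\alpha-2})$ printed in \cite{BBB}
is impossible, even after the leading constant is corrected.

\end{document}
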